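# The Exact Exponent of Fair Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Jabbari, Joseph, Kearns, Morgenstern and Roth call a reinforcement learning algorithm *$\alpha$-action fair* if it never favors an action whose long-term value falls more than $\alpha$ below that of another. They showed that fair learning is possible, at a cost exponential in the horizon. We determine the exponent. Suppose there are $n$ states and $k$ actions, the discount factor is $\gamma$, and the optimal policy has mixing time at most $\tau$. Let $H_\alpha=\log(\alpha(1-\gamma))/\log\gamma$. For fixed $\alpha$ and $\gamma$, we give a fair algorithm that is $\epsilon$-optimal after
$$\tilde O\left(n\,k^{\lfloor H_\alpha\rfloor}\,\tau/\epsilon+n^2k\tau/\epsilon^2\right)$$
steps. Whenever $H_\alpha>2$ is not an integer, we prove that the first term is optimal in $n$, $k$, $\tau$ and $\epsilon$ simultaneously, up to logarithms. The lower bound also shows that the exponent $1/(1-\gamma)+5$ printed in the earlier work is not attainable in general.

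## 1 Introduction

An algorithm that learns whom to hire makes decisions about people long before it has finished learning. Those decisions also change the applicant pool it will see later. Jabbari et al. [10] modeled this situation as a Markov decision process (MDP) and asked that the learner be meritocratic throughout. If one action has a substantially higher long-term value than another, it must be chosen with at least as high a probability.

This requirement obstructs exploration. A learner cannot head for an unfamiliar state while some other action might be much better, so it may have to find that state by chance. Jabbari et al. proved a lower bound of $k^{c/(1-\gamma)}$ steps for constants $c<1$. Their main theorem [10, Theorem 6] states that their algorithm Fair-E$^3$ is $\alpha$-action fair and is $\epsilon$-optimal after
$$\tilde O\left(\frac{n^5\,T^*_\epsilon\,k^{\frac1{1-\gamma}+5}}{\min\{\alpha^4,\epsilon^4\}\,\epsilon^2(1-\gamma)^{12}}\right)\tag{1}$$
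steps, where $T^*_\epsilon$ is the mixing time of the optimal policy.

The exponent in (1) needs a comment. Write
$$H=\frac1{1-\gamma},\qquad H_x=\frac{\ln(H/x)}{\ln(1/\gamma)},\qquad\text{so that }\gamma^{H_x}H=x .$$
Fair-E$^3$ takes a number of trajectories from each state that grows as $k^{H_\epsilon+4}$ [10, Definition 7]. Here $H_\epsilon\approx H\ln(H/\epsilon)$, and (1) omits this logarithm from the exponent. We show that a logarithm is needed, and that the relevant horizon is $H_\alpha$.

**Our Results** Our main result is a new algorithm, Fair-Cert.

**Theorem** (Informal statement of Theorem 3 and Corollary 4). *Given $\tau\ge T^*_\epsilon$ and $\gamma\ge1/\sqrt2$, an $\alpha$-action fair algorithm can achieve $\epsilon$-optimality in*
$$\tilde O\left(\frac{n\,k^{\lceil H_\alpha\rceil}\,\tau}{\epsilon(1-\gamma)^8}+\frac{n^2k\tau}{\epsilon^2}\right)$$
*steps. For fixed $\alpha$ and any fixed $\gamma$, the exponent can be taken to be $\lfloor H_\alpha\rfloor$.*

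The exponent is now independent of $\epsilon$. The factor multiplying the exponential drops from $n^5H^{12}/(\min\{\alpha,\epsilon\}^4\epsilon^2)$ to $nH^8/\epsilon$. Our second result shows that this term has the right form.

**Theorem** (Informal statement of Theorem 2). *Fix $\alpha$, $\gamma$ and an integer $2\le d<H_\alpha$. Every $\alpha$-action fair algorithm with small enough failure probability needs $\tilde\Omega(nk^d\tau/\epsilon)$ steps to achieve $\epsilon$-optimality.*

For example, if $\gamma=0.9$ and $\alpha=0.1$, then $H_\alpha\approx43.7$ and the optimal dependence on $k$ is $\tilde\Theta(k^{43})$. The earlier lower bound has exponent below $10$. Read literally, (1) gives $\tilde O(k^{15})$, which is therefore impossible.

### 1.1 Related Work

Meritocratic fairness is due to Joseph et al. [13], who enforced it in bandits by playing uniformly among arms linked by overlapping confidence intervals. The closest work to ours is [10], which builds on the E$^3$ algorithm of Kearns and Singh [14]. We know of no later improvement of (1), which is the bound the survey [8] records for this setting. From [10] we take the model, the restriction of known states to near-optimal actions, and the use of chains in lower bounds.

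Several tools come from unconstrained reinforcement learning. Upper and lower bounds on $Q^*$ are used to eliminate actions in [6, 9]. Updates in geometrically growing stages, and sums of clipped errors, are used by Zhang, Zhou and Ji [16], following [5, 12]. Our planner uses span-constrained optimism [2, 7] with the doubling rule of [11]. Its analysis is a one-step version of the total-variance argument found in, for example, [1]. Bubeck and Munos [3] met the same two regimes, $k\gamma^2\ge1$ and $k\gamma^2<1$, in open-loop planning.

The new ingredients are an exploration rule whose analysis loses exactly $\lfloor H_\alpha\rfloor$ factors of $k$, and a family of interlocking chains that forces these losses.

### 1.2 Strengths and Limitations of Our Results

We use the fairness and performance criteria of [10], with a single trajectory and no resets. The algorithm's computation per round is polynomial.

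The bounds do not match in every respect. We have not optimized the additive term $n^2k\tau/\epsilon^2$, and sharper rates are known without fairness [15]. That term is dominated when $n/\epsilon\le k^{\lfloor H_\alpha\rfloor-1}$. The two bounds differ by factors depending on $\alpha$ and $\gamma$, which grow as $H_\alpha$ approaches an integer. At integer $H_\alpha$ their exponents differ by one. Finally, the lower bound needs a failure probability below a threshold that depends on $\alpha$ and $\gamma$.

## 2 Preliminaries

An MDP has $n$ states, $k\ge2$ actions, transition distributions $P(s,a)$ and a discount factor $\gamma\in(0,1)$. A visit to $s$ yields an independent reward in $[0,1]$ with mean $\bar R(s)$. The optimal values satisfy
$$Q^*(s,a)=\bar R(s)+Z^*(s,a),\qquad Z^*(s,a)=\gamma P(s,a)\cdot V^*,\qquad V^*(s)=\max_aQ^*(s,a).$$
Thus $V^*\in[0,H]$ and $Z^*\in[0,\gamma H]$. We write $x_+=\max\{x,0\}$.

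**Assumption 1** (Unichain). Every stationary policy has a unique stationary distribution.

Fix a stationary optimal policy $\pi^*$ with transition matrix $P_*$ and stationary distribution $\mu^*$, and let $g^*=\mu^*\cdot\bar R$. The *$\epsilon$-mixing time* $T^*_\epsilon$ is the least positive integer such that $\|P_*^t(s,\cdot)-\mu^*\|_1\le\epsilon$ for all $s$ and all $t\ge T^*_\epsilon$.

**Definition 1** ($\epsilon$-optimality [10]). An algorithm achieves *$\epsilon$-optimality in $\mathcal T$ steps* if, for all $T\ge\mathcal T$,
$$\mathbb E_{s\sim\mu^*}V^*(s)-\frac1T\,\mathbb E\sum_{t=1}^TV^*(s_t)\le2\epsilon H.$$

The second expectation is over all randomness in the run. We assume $\epsilon\le1/2$, since the condition is otherwise vacuous. The following lemma lets us work with average reward. Proofs not given in the main text are in the Appendix.

**Lemma 1.** *(i) For any algorithm, the left side in Definition 1 is at most*
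$$\frac HT\Big(Tg^*-\mathbb E\sum_{t=1}^T\bar R(s_t)+H\Big).$$
*(ii) For an integer $\tau\ge T^*_\epsilon$, there is $h^*\in[0,\tau]^n$ such that every state $s$ has an optimal action $a^*$ with*
$$g^*-\epsilon+h^*(s)\le\bar R(s)+P(s,a^*)\cdot h^*.$$

### 2.1 Notion of Fairness

Let $\mathcal L_t(s,a)$ be the probability that the algorithm assigns to action $a$ at state $s$ in round $t$, given its observations so far.

**Definition 2** (Approximate-action fairness [10]). An algorithm is *$\alpha$-action fair with failure probability $\delta$* if, on each MDP, with probability at least $1-\delta$ the following holds for all $t,s,a,a'$:
$$Q^*(s,a)>Q^*(s,a')+\alpha\ \Longrightarrow\ \mathcal L_t(s,a)\ge\mathcal L_t(s,a').$$

As in [10, Section 1.2], one event covers all decisions. If $\alpha\ge\gamma H$ then every algorithm is fair, so we assume $\alpha<\gamma H$, that is, $H_\alpha>1$. Call $a$ *$\alpha$-optimal* at $s$ if $Q^*(s,a)\ge V^*(s)-\alpha$.

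**Observation 1** ([10]). The implication in Definition 2 holds for the uniform distribution, and for any distribution supported on $\alpha$-optimal actions.

## 3 Lower Bound

**Theorem 2.** *Let $d$ be an integer with $2\le d<H_\alpha$. Put $\lambda=1-\gamma^{H_\alpha-d}$ and $m=\lceil H\ln(4/\lambda)\rceil$. Suppose that*
$$\epsilon\le\tfrac1{16},\qquad\delta\le\tfrac1{8md},\qquad n\ge2md^2,\qquad\tau\ge400\Big(\log_2n+\frac{d+H}\lambda\Big)\ln\frac2\epsilon .$$
*Consider the unichain MDPs with $n$ states, $k$ actions and $T^*_\epsilon\le\tau$. If an algorithm is $\alpha$-action fair with failure probability $\delta$ on all of them, and achieves $\epsilon$-optimality in $\mathcal T$ steps on all of them, then*
$$\mathcal T=\Omega\left(\frac{\lambda}{md^2}\cdot\frac{n\,k^d\,\tau}{\epsilon\ln(2/\epsilon)}\right),$$
*where the implied constant is absolute.*

When $H_\alpha>2$ is not an integer we may take $d=\lfloor H_\alpha\rfloor$. For any $H_\alpha\ge3$ we may take $d=\lfloor H_\alpha\rfloor-1$. Then $\lambda\ge1/H$, and the leading factor is $\tilde\Omega(H^{-4})$.

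**Definition 3** (Lower Bound Example). Let $C=\lfloor n/(2md^2)\rfloor$ and $B=\lfloor\tau/(36\ln(2/\epsilon))\rfloor$. There are $J=Cm(d-1)$ *chains*, indexed by $u=(c,\ell,j)\in[C]\times\mathbb Z_m\times[d-1]$. We call $c$ the *block* and $\ell$ the *layer* of the chain. Chain $u$ has states $x_{u,0},\dots,x_{u,d-1}$, and $x_{u,0}$ is its *gate*. Action 1 is called *forward*. The MDP $M_0$ is as follows.

- The run starts at a *waiting state* $s_w$. This state moves to the root of a tree with probability $1/B$, and otherwise stays put.
- The tree is complete and binary, of depth $\lceil\log_2J\rceil$. Action 1 goes left and the others go right. Each leaf is identified with a gate, and every gate receives at least one leaf.
- Forward moves $x_{u,i}$ to $x_{u,i+1}$ for $i<d-1$, and moves $x_{u,d-1}$ to $s_w$.
- At a gate, every other action moves to a state $z$. This state has reward $(1-\frac\lambda2)(1+\frac{\gamma\lambda}2)\gamma^{d-1}$. It moves to $s_w$ with probability $\lambda/(2H)$, and otherwise stays put.
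- At $x_{(c,\ell,j),i}$ with $i\ge1$, every other action is an *exit*. An exit moves to $s_w$ with probability $\lambda/4$, and otherwise to $x_{(c,\ell+1,i),1}$.
- All remaining states, one of which is the *goal* $s_g$, move to $s_w$. Only $z$ has nonzero reward.

The MDP $M_u$ differs from $M_0$ in two ways. Forward moves $x_{u,d-1}$ to $s_g$. The goal has reward 1, moves to $s_w$ with a small probability $\eta>0$, and otherwise stays put.

The construction needs at most $J(d+2)+3\le2Cmd^2\le n$ states.

The idea is that an exit may lead to the chain that holds the goal. It is then worth nearly $\gamma^dH>\alpha$, while the layers make forward nearly worthless. At a gate, the reward at $z$ has the same effect. A fair learner must therefore play forward with probability at most $1/k$ at each of $d$ consecutive states. Each attempt costs about $B$ rounds, and there are $C$ blocks to search. Appendix A.2 gives the proof.

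## 4 A Fair Learning Algorithm with the Optimal Exponent

Define
$$D=\lfloor H_\alpha\rfloor,\qquad\sigma=1-\gamma^{D+1-H_\alpha},\qquad K=k\,(H/\alpha)^2\max\{1,k\gamma^2\}^{D-1}.$$
Then $\sigma>0$ and
$$\gamma^{D+1}H=(1-\sigma)\alpha<\alpha\le\gamma^DH.\tag{2}$$
If $k\gamma^2\ge1$, then (2) gives $K\le k^D/\gamma^4$. Otherwise $K=kH^2/\alpha^2$.

**Assumption 2.** The algorithm is given an integer $\tau\ge T^*_\epsilon$.

Fair-E$^3$ is analyzed under a corresponding assumption. Appendix A.4 removes ours at the cost of a factor $1/\epsilon$.

**Theorem 3.** *Fair-Cert is $\alpha$-action fair with failure probability $\delta$, and achieves $\epsilon$-optimality in*
$$\mathcal T=\tilde O\left(\frac{H^5}{\sigma^3}\cdot\frac{nK\tau}{\epsilon}+\frac{n^2k\tau}{\epsilon^2}\right)$$
*steps. Here $\tilde O$ hides a fixed polynomial in the logarithms of $n,k,\tau,H,H/\alpha,1/\sigma,1/\epsilon$ and $1/\delta$.*

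**Corollary 4.** *(i) If $\gamma\ge1/\sqrt2$, then $\tilde O(nk^{\lceil H_\alpha\rceil}\tau H^8/\epsilon+n^2k\tau/\epsilon^2)$ steps suffice, with no dependence on $\sigma$.*

*(ii) Fix $\alpha$ and $\gamma$ such that $H_\alpha>2$ is not an integer. Assume the conditions of Theorem 2 with $d=D$, and assume $n/\epsilon\le k^{D-1}$. Then the optimal number of steps is $\tilde\Theta(nk^{\lfloor H_\alpha\rfloor}\tau/\epsilon)$.*

*Proof.* For (i), run Fair-Cert with tolerance $\gamma^{\lceil H_\alpha\rceil}H\le\alpha$. For this tolerance $\sigma=1/H$ and $K\le4k^{\lceil H_\alpha\rceil}$. For (ii), note that $K=O(k^D)$ for fixed $\alpha$ and $\gamma$, and combine Theorems 2 and 3. ∎

### 4.1 Informal Description of Fair-Cert

Fair-Cert keeps a confidence interval for each $Z^*(s,a)$. It acts in one of three ways.

- If some interval at the current state is too wide to certify an action, it plays uniformly.
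- If none is that wide, but the most promising action is still uncertain, it plays that action.
- Otherwise the state is known, and a planner chooses among actions certified to be $\alpha$-optimal.

Apart from sampling error, an interval of width $w$ is explained by width about $w/\gamma$ one step later. Widths never exceed $\gamma H$, so this can be repeated only about $H_\alpha$ times starting from width $\alpha$. Under uniform play each repetition costs a factor of $k$.

The second case matters for the exponent. Playing uniformly until all widths are below $\alpha/2$ would give the horizon $H_{\alpha/2}\approx H_\alpha+H\ln2$. Greedy play reduces widths below $\alpha$ at only polynomial cost.

### 4.2 Known States in Fair-Cert

Set
$$\xi=\frac{\sigma\alpha}4,\quad L=\max\{D,\lceil2H\rceil\},\quad\delta_0=\min\Big\{\delta,\frac\epsilon4\Big\},\quad\iota(m)=\ln\frac{16nkm^2}{\delta_0},\quad b(m)=\sqrt{\frac{\iota(m)}{2m}}.$$
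Initially $[R^-(s),R^+(s)]=[0,1]$ and $[Z^-(s,a),Z^+(s,a)]=[0,\gamma H]$. To *tighten* a pair of bounds with two new values is to keep the larger lower bound and the smaller upper bound. At all times let
$$V^\pm(s)=R^\pm(s)+\max_aZ^\pm(s,a),\qquad w(s,a)=Z^+(s,a)-Z^-(s,a).$$
Let $a^+(s)$ maximize $Z^+(s,\cdot)$, with ties broken by a fixed rule.

**Definition 4** (Wide, Narrow and Known States). A state $s$ is *wide* if $\max_aw(s,a)>\alpha-\xi$. It is *narrow* if it is not wide and $w(s,a^+(s))>\xi$. Otherwise it is *known*, and its *certified actions* are
$$A(s)=\{a:Z^+(s,a)\ge Z^+(s,a^+(s))-\xi\}.$$

Fair-Cert plays uniformly at wide states and plays $a^+(s)$ at narrow states. We call these rounds *exploratory*. The bounds are updated at the end of each round, as follows.

1. After the $N$th visit to $s$, of any kind, tighten $R^\pm(s)$ with the empirical mean reward $\pm\,b(N)$.
2. Divide the exploratory plays of each pair $(s,a)$ into consecutive *stages* of lengths $m_1=L$ and $m_{i+1}=\lfloor(1+1/L)m_i\rfloor$. A play in round $t$ records $V_t^\pm(s_{t+1})$, where the subscript $t$ denotes values at the start of round $t$. When a stage of length $m$ ends, tighten $Z^\pm(s,a)$ with
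$$\frac\gamma m\sum_{t\text{ in the stage}}V^\pm_t(s_{t+1})\ \pm\ Hb(m).$$

The bounds $Z^\pm(s,\cdot)$ change only in exploratory rounds at $s$. So a known state stays known, and its set $A(s)$ never changes.

### 4.3 Planning in Fair-Cert

Consider the plays of $(s,a)$ made after $s$ became known. Let $N=N(s,a)$ be their number, rounded down to a power of two. Let $\hat P(s,a)$ be the empirical next-state distribution of the first $N$ of them, and put
$$\beta(s,a)=\frac{n\ln(N+1)+\iota(N)}N.$$
If there are no such plays, let $N=0$ and $\beta(s,a)=2$, and let $\hat P(s,a)$ be arbitrary. With $\epsilon_0=\epsilon/40$, define for known $s$
$$(\mathcal Bh)(s)=R^+(s)+\max_{a\in A(s)}\Big[\hat P(s,a)\cdot h+\frac{5\tau\beta(s,a)}{\epsilon_0}\Big].$$

The planner tries $g=1,\,1-\epsilon_0,\,1-2\epsilon_0,\dots$ in turn.

1. Set $h(s)=2\tau$ for every state.
2. While some known $s$ has $g+h(s)>(\mathcal Bh)(s)+\epsilon_0$, set $h(s)\leftarrow(\mathcal Bh)(s)-g$. If this value is negative, abandon $g$ and start again with the next value.
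3. Return $h$, together with an action attaining the maximum in $(\mathcal Bh)(s)$ for each known $s$.

Each update lowers a coordinate by more than $\epsilon_0$, and any $g\le0$ succeeds at once. So the planner returns some $h\in[0,2\tau]^n$ in time polynomial in $n,k,\tau$ and $1/\epsilon$.

Fair-Cert calls the planner at the start, whenever a state becomes known, and whenever some $N(s,a)$ changes. At known states it plays the action returned by the latest call.

### 4.4 Analysis of Fair-Cert

Let $\Delta(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. Call round $t$ *accurate* if, at the start of every round up to and including $t$, all $s$ and $a$ satisfy
$$R^-(s)\le\bar R(s)\le R^+(s),\qquad Z^-(s,a)\le Z^*(s,a)\le Z^+(s,a),\qquad\Delta(\hat P(s,a),P(s,a))\le\beta(s,a).$$

**Lemma 5.** *With probability at least $1-\delta_0$, all rounds are accurate.*

The exponent comes from the next lemma, which holds whatever is played at known states.

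**Lemma 6** (Exploration Lemma). *The expected number of exploratory rounds in the entire run is at most $N_{\exp}=\tilde O(nKH^5/\sigma^3)$.*

At known states, any shortfall in reward is offset by the growth of a bounded potential.

**Lemma 7** (Planning Lemma). *Each call to the planner determines a vector $\Phi\in[0,3\tau]^n$ with the following property. If that call's action $a$ is played at a known state $s$ in an accurate round, then*
$$g^*-\bar R(s)\le\tfrac54\epsilon+P(s,a)\cdot\Phi-\Phi(s)+17\tau\beta(s,a)/\epsilon_0.$$

*Proof of Theorem 3.* We treat performance first. Let $\Phi_t$ be the vector in use in round $t$. In an exploratory round we use the trivial bound
$$g^*-\bar R(s_t)\le1\le P(s_t,a_t)\cdot\Phi_t-\Phi_t(s_t)+4\tau.$$
Sum this bound and that of Lemma 7 over the accurate rounds $t\le T$, and take expectations.

Whether a round is accurate is determined when it starts. So we may replace $P(s_t,a_t)\cdot\Phi_t$ by $\Phi_t(s_{t+1})$. The accurate rounds form an initial segment, and the potential terms telescope to at most $3\tau$ per call. There are at most $1+n+nk(1+\log_2T)$ calls.

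A pair at a known state is played at most once while $N(s,a)=0$, and at most $N$ times while $N(s,a)=N\ge1$. Hence the terms $\beta$ sum to at most
$$nk\big[2+(1+\log_2T)(n\ln(T+1)+\iota(T))\big].$$
By Lemma 5, the inaccurate rounds lose at most $\delta_0T\le\epsilon T/4$ in expectation. For an absolute constant $c_0$, we obtain
$$Tg^*-\mathbb E\sum_{t=1}^T\bar R(s_t)\le\tfrac32\epsilon T+\tau\,\Gamma(T),\qquad\Gamma(T)=4N_{\exp}+\frac{c_0n^2k}{\epsilon}\ln^2\frac{2nkT}{\delta_0}.\tag{3}$$
By Lemma 1(i), the inequality in Definition 1 holds once $\tau\Gamma(T)+H\le\epsilon T/2$. By Lemma 6, this is true for all $T\ge\mathcal T$.

It remains to prove fairness. By Lemma 5 we may assume that all rounds are accurate. At wide states, Observation 1 applies directly. Let $s$ be any other state and write $a^+=a^+(s)$. The action $a$ prescribed at $s$ satisfies $Z^+(s,a)\ge Z^+(s,a^+)-\xi$ and $w(s,a)\le\alpha-\xi$. Therefore
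$$Z^*(s,a)\ge Z^+(s,a)-(\alpha-\xi)\ge Z^+(s,a^+)-\alpha\ge\max_{a'}Z^*(s,a')-\alpha.$$
So $a$ is $\alpha$-optimal, and Observation 1 applies again. ∎

## 5 Discussion and Future Work

The cost of approximate-action fairness is governed by the distance at which an unseen reward can still change an action's value by $\alpha$. Since $k^{H_\alpha}=(H/\alpha)^{\ln k/\ln(1/\gamma)}$, the cost is polynomial in $1/\alpha$ for fixed $k$ and $\gamma$, but the degree must grow with the horizon. Even a tolerance of $cH$, a constant fraction of the range of values, leaves an exponent of about $H\ln(1/c)$.

Several questions remain. What is the exponent when $H_\alpha$ is an integer, or when there are too few states for Definition 3? Does the exponent change if $\delta$ is a large constant? Can the additive term be brought down to the best rate known without fairness?

## A Omitted Proofs

### A.1 Omitted Proofs for Section 2

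*Proof of Lemma 1.* (i) Multiplying $V^*=\bar R+\gamma P_*V^*$ by $\mu^*$ gives $\mu^*\cdot V^*=Hg^*$. This is Lemma 2 of [10], credited there to Singh. For any algorithm,
$$\mathbb EV^*(s_t)\ge\mathbb E\bar R(s_t)+\gamma\,\mathbb EV^*(s_{t+1}).$$
Summing over $t\le T$ gives $(1-\gamma)\,\mathbb E\sum_tV^*(s_t)\ge\mathbb E\sum_t\bar R(s_t)-H$, and the claim follows.

(ii) Let $h^*=\sum_{j=0}^{\tau-1}P_*^j\bar R$. Then $\bar R+P_*h^*-h^*=P_*^\tau\bar R\ge g^*-\epsilon$ in every coordinate. Choose $a^*$ in the support of $\pi^*(s)$ to maximize $P(s,a^*)\cdot h^*$. ∎

### A.2 Omitted Proofs for Section 3

Let $Y=\gamma^dH$, so that $\alpha=(1-\lambda)Y$. The assumption on $\tau$ gives
$$B\ge8\big(\log_2n+(d+H)/\lambda\big).\tag{4}$$

**Lemma 8.** *The following hold for all small enough $\eta>0$.*

*(a) In each $M_u$, $V^*(s_w)\le H/4$.*

*(b) In $M_0$, at each gate, every other action has $Q^*$ value more than $\alpha$ above that of forward.*

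*(c) In $M_{(c,\ell+1,i)}$, at each state $x_{(c,\ell,j),i}$, every exit has $Q^*$ value more than $\alpha$ above that of forward.*

*(d) In $M_u$, every optimal policy goes from the root to $x_{u,0}$ and then forward to the goal.*

*Proof.* Since $Q^*$ is continuous in $\eta$, it suffices to prove the relevant strict inequalities at $\eta=0$. Write $v=V^*(s_w)$. Solving the Bellman equation at $z$ shows that a non-forward action at a gate has value in
$$[(1-\lambda/2)Y,\ (1-\lambda/2)Y+v].\tag{5}$$
After any other action in a chain, no reward is collected until $s_w$ or the goal is reached. Suppose that reaching the goal without passing through $s_w$ takes at least $r$ steps, counting this action. Then the action has value at most
$$\max\{\gamma^rH,\ v\}.\tag{6}$$
It follows that every gate, and hence the root, has value at most $Y+v$. The Bellman equation at $s_w$ and (4) give $v\le(H/B)(Y+v)\le(\lambda/8)(Y+v)$. Hence $v\le\lambda Y/7$, which proves (a).

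For (b), forward has value at most $v$ in $M_0$. By (5), the gap is at least $(1-\lambda/2-\lambda/7)Y>\alpha$.

For (c), an exit followed by $d-1$ forward moves has value at least $(1-\lambda/4)Y$. Suppose forward is played instead, and $s_w$ is avoided. The first later exit enters a chain $(c,\ell+1,i')$ with $i'>i$. Each exit advances the layer by one, so at least $m$ more exits are needed to enter $(c,\ell+1,i)$. By (6), forward has value at most $\max\{\gamma^mY,v\}\le\lambda Y/4$. The gap is at least $(1-\lambda/2)Y>\alpha$.

For (d), forward at $x_{u,0}$ has value at least $Y$. By (5) and (6), every other gate-action pair has value at most $\max\{\gamma Y,(1-\lambda/2)Y+v\}<Y$. All gates are at the same depth, so an optimal policy goes to $x_{u,0}$ and plays forward. At $x_{u,i}$ with $i\ge1$, forward has value at least $\gamma^{d-i}H>Y$, while exits have value at most $Y$ by (6). ∎

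**Lemma 9.** *For all small enough $\eta>0$, the MDPs $M_0$ and $M_u$ are unichain and have $T^*_\epsilon\le\tau$. From any state and under any algorithm, the expected time to reach $s_w$ in $M_0$, or $\{s_w,s_g\}$ in $M_u$, is at most $B/2$. In $M_u$ we have $\mu^*\cdot V^*>(1-\epsilon)H$.*

*Proof.* The tree and a gate take at most $\log_2n+2$ rounds. A stay at $z$ has expected length $2H/\lambda$. A pass through the rest of a chain takes fewer than $d$ rounds, and it ends at $s_w$ or $s_g$ with probability at least $\lambda/4$. So the expected hitting time is at most $\log_2n+2+2H/\lambda+4d/\lambda$, which is at most $B/2$ by (4). Every policy reaches $s_w$ from every state, so the MDPs are unichain.

We use Doeblin's bound: if some state $s^\circ$ has $P_*^{t_0}(s,s^\circ)\ge1/8$ for all $s$, then
$$\|P_*^t(s,\cdot)-\mu^*\|_1\le2(7/8)^{\lfloor t/t_0\rfloor}.$$
In $M_0$, Markov's inequality gives $P_*^B(s,s_w)\ge\frac12(1-1/B)^B\ge\frac18$. In $M_u$, Lemma 8(d) bounds the expected time to reach the goal by $B/2+B+B/2=2B$. Hence $P_*^{4B}(s,s_g)\ge\frac12(1-\eta)^{4B}\ge\frac18$ for small $\eta$. In both cases $T^*_\epsilon\le\tau$, because $\tau\ge36B\ln(2/\epsilon)$.

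Finally, in $M_u$ we have $\mu^*(s_g)\ge1-2B\eta$, and $V^*(s_g)\to H$ as $\eta\to0$. ∎

*Proof of Theorem 2.* Fix $\eta$ as in Lemmas 8 and 9. Write $\mathbb P_0$ and $\mathbb P_u$ for the laws of the run in $M_0$ and $M_u$. Let $T_0=\lfloor CB\lambda k^d/32\rfloor$, which is at least 1 by (4). For each block $c$, define two times:

- $\nu_c$ is the first round in which forward is played at the last state of a chain in block $c$.
- $\vartheta_c$ is the first round in which the current state belongs to a chain in block $c$ and forward has probability greater than $1/k$.

For $u$ in block $c$, the laws $\mathbb P_0$ and $\mathbb P_u$ agree up to and including the action of round $\nu_c$.

*Fairness limits forward play.* In round $\vartheta_c$, some other action is less likely than forward. By Lemma 8(b) and (c), this violates fairness in $M_0$ or in one of the $m(d-1)$ MDPs $M_u$ with $u$ in block $c$. If $\vartheta_c\le\nu_c$, the history leading to this violation has the same probability in that MDP as in $M_0$. Therefore
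$$\mathbb P_0(\vartheta_c\le\min\{\nu_c,T_0\})\le(m(d-1)+1)\delta\le1/8.\tag{7}$$

*Few blocks are searched.* For $0\le i<d$, let $n_{c,i}$ be the expected number under $\mathbb P_0$ of rounds $t\le T_0$ with $t<\vartheta_c$ that are spent at position $i$ of a chain in block $c$. Let $n_{c,d}$ be the expected number of such rounds in which forward is played at position $d-1$.

For $i\ge2$ we have $n_{c,i}\le n_{c,i-1}/k$. Position 1 is entered either from a gate or by an exit in the same block, and each exit is preceded by its own visit to position 1. Hence
$$n_{c,1}\le n_{c,0}/k+(1-\lambda/4)\,n_{c,1}.$$
Together these give $n_{c,d}\le4n_{c,0}/(\lambda k^d)$.

Each visit to a gate follows its own departure from $s_w$. So $\sum_cn_{c,0}\le T_0/B$, and thus $\sum_cn_{c,d}\le C/8$. Choose a block with $n_{c,d}\le1/8$. By (7), this block has $\mathbb P_0(\nu_c\le T_0)\le1/4$. Fix a chain $u$ in it.

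*Time is lost in $M_u$.* Under $\mathbb P_0$, the expected number of departures from $s_w$ in the first $T_0$ rounds is at most $T_0/B$. Each excursion has conditional expected length at most $B/2$. So in expectation at least $T_0/2$ of these rounds are spent at $s_w$. By the choice of $u$, the same expectation under $\mathbb P_u$ is at least $T_0/4$.

Let $T=\lfloor T_0/(16\epsilon)\rfloor\ge T_0$. By Lemma 8(a), in $M_u$
$$\frac1T\,\mathbb E\sum_{t=1}^TV^*(s_t)\le H-\frac{3H}4\cdot\frac{T_0}{4T}\le(1-3\epsilon)H.$$
Since $\mu^*\cdot V^*>(1-\epsilon)H$, the inequality in Definition 1 fails at $T$. Thus $\mathcal T>T=\Omega(CB\lambda k^d/\epsilon)$. Substituting $C$ and $B$ finishes the proof. ∎

### A.3 Omitted Proofs for Section 4

*Proof of Lemma 5.* Draw in advance an i.i.d. sequence of rewards for each state. For each pair, draw two i.i.d. sequences of next states, one for exploratory plays and one for the rest. Stages are then fixed segments of these sequences, and the stages of a pair have distinct lengths.

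By Hoeffding's inequality, the mean of the first $N$ rewards at $s$ is within $b(N)$ of $\bar R(s)$, except with probability $2e^{-\iota(N)}$. Likewise, the mean of $V^*$ over the next states in a stage of length $m$ is within $Hb(m)$ of $P(s,a)\cdot V^*$, except with probability $2e^{-\iota(m)}$.

The empirical distribution $\hat p$ of $N$ samples from a distribution $p$ on $n$ points satisfies $\Pr[\mathrm{KL}(\hat p\|p)>x]\le(N+1)^ne^{-Nx}$ [4, Theorem 11.2.1]. Since $\Delta\le\mathrm{KL}$, the bound $\Delta\le\beta$ fails for a given pair and a given $N\ge1$ with probability at most $e^{-\iota(N)}$. For $N=0$ it always holds.

These failure probabilities sum to less than $\delta_0$. Suppose none of the failures occurs. If all bounds have been valid so far, then $V_t^-\le V^*\le V_t^+$ held at every recorded sample. The next update of $Z^\pm$ is then valid too. The lemma follows by induction. ∎

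*Proof of Lemma 6.* Fix $T$. Our bound will not depend on it. Let $\mathcal U$ and $\mathcal N$ be the sets of rounds $t\le T$ spent at wide and narrow states, respectively. Let $\rho=R^+-R^-$ and $W=V^+-V^-$. For each $s$, the width $W_t(s)\le H$ is nonincreasing in $t$, and
$$W_t(s)\le\rho_t(s)+w_t(s,a_t^+(s)).\tag{8}$$
For $\theta\ge0$, define
$$F(\theta)=\mathbb E\sum_{t\le T}\big(W_t(s_t)-\theta\big)_+,\qquad G(\theta)=\mathbb E\sum_{t\in\mathcal U}\big(\max_aw_t(s_t,a)-\theta\big)_+.$$

*Step 1: charging widths to successor states.* Consider the last stage of $(s,a)$ completed before round $t$, and let $m$ be its length. Put
$$e_t(s,a)=\min\{H,2Hb(m)\},\qquad y^\theta_t(s,a)=\frac1m\sum_{r\text{ in the stage}}\big(W_r(s_{r+1})-\theta\big)_+.$$
If there is no such stage, put $e_t=H$ and $y^\theta_t=0$. The update rule and $w\le\gamma H$ give
$$w_t(s,a)\le\gamma\theta+\gamma y^\theta_t(s,a)+e_t(s,a).\tag{9}$$
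The average from stage $i$ is in use for at most $m_{i+1}\le(1+1/L)m_i$ plays of its pair. Also, replacing $W_r(s_{r+1})$ by $W_{r+1}(s_{r+1})$ in a sum over $r$ loses at most $H$ per state, because $(W_r(s)-\theta)_+\in[0,H]$ is nonincreasing in $r$. Therefore
$$\mathbb E\sum_{t\in\mathcal U\cup\mathcal N}y_t^\theta(s_t,a_t)\le(1+1/L)\big(F(\theta)+nH\big).\tag{10}$$

*Step 2: sampling errors.* We claim that there is $S=\tilde O(nLH^2)$, with $S\ge2nH^2$, such that for all $\zeta\in[\xi/(4L),H]$,
$$\sum_{t\le T}(\rho_t(s_t)-\zeta)_+\le\frac S\zeta,\qquad\sum_{t\in\mathcal N}(e_t(s_t,a_t)-\zeta)_+\le\frac{kS}\zeta,\qquad\mathbb E\sum_{t\in\mathcal U}\big(\max_ae_t(s_t,a)-\zeta\big)_+\le\frac{kS}\zeta.\tag{11}$$

Since $m_i\ge L$, we have $m_{i+1}\ge(1+\frac1{2L})m_i$, and so $m_1+\dots+m_{i+1}\le6Lm_i$. Let $x\in[\zeta,H]$. It follows that $e_t(s,a)\le x$ once the pair has had $M(x)=\tilde O(LH^2/x^2)$ exploratory plays. So at most $nkM(x)$ narrow rounds have $e_t(s_t,a_t)>x$.

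The actions in the wide rounds at a state are independent and uniform. Seeing every action takes at most $k(1+\ln k)$ such rounds in expectation. So in expectation at most $nk(1+\ln k)M(x)$ wide rounds have $\max_ae_t(s_t,a)>x$.

Finally, $\rho(s)\le\min\{1,2b(N)\}$ after $N$ visits to $s$. So $\tilde O(n/x^2)$ rounds have $\rho_t(s_t)>x$. Integrating the three counts over $x\in[\zeta,H]$ gives (11).

*Step 3: wide rounds.* By (9),
$$\big(\max_aw_t(s_t,a)-\gamma\theta-\zeta\big)_+\le\gamma\sum_ay^\theta_t(s_t,a)+\big(\max_ae_t(s_t,a)-\zeta\big)_+.$$
In a wide round, $\sum_ay^\theta_t(s_t,a)$ is $k$ times the conditional expectation of $y^\theta_t(s_t,a_t)$. Let $\kappa=\gamma k(1+1/L)\le2k$. Then (10), (11) and $2nH\le S/\zeta$ yield
$$G(\gamma\theta+\zeta)\le\kappa F(\theta)+2kS/\zeta.$$
If $\theta\ge\alpha$, only wide states have an action of width greater than $\theta$. In that case (8) and (11) yield $F(\theta+\zeta)\le G(\theta)+S/\zeta$. Since $G$ is nonincreasing, the two inequalities combine to give
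$$G(\gamma\theta+2\zeta)\le\kappa\,G(\theta)+4kS/\zeta\qquad\text{for }\theta\ge\alpha.\tag{12}$$

Set $\theta_1=\gamma H$, so that $G(\theta_1)=0$. For $j=1,\dots,D$, set
$$\zeta_j=\xi\gamma^{j-D}/D,\qquad\theta_{j+1}=\gamma\theta_j+2\zeta_j.$$
By (2), for $j\le D$ we have $\theta_j\ge\gamma^jH\ge\alpha$ and $\xi/L\le\zeta_j\le H$. Moreover,
$$\theta_{D+1}=\gamma^{D+1}H+2\xi=\alpha-2\xi.$$
Apply (12) $D$ times and use $(1+1/L)^D\le3$. This gives
$$G(\alpha-2\xi)\le\frac{4kSD}\xi\sum_{j=1}^D(\kappa\gamma)^{D-j}\le\frac{12kSD^2}{\xi}\max\{1,k\gamma^2\}^{D-1}.$$

Let $N_U=G(\alpha-2\xi)/\xi$. Since $D\le H\ln(H/\alpha)$, both $D$ and $L$ are $\tilde O(H)$, and so $N_U=\tilde O(nKH^3/\sigma^2)$. Each wide round contributes more than $\xi$ to the sum defining $G(\alpha-2\xi)$. Hence
$$\mathbb E|\mathcal U|\le N_U,\qquad\mathbb E\sum_{t\in\mathcal U}\max_aw_t(s_t,a)\le\xi N_U+(\alpha-2\xi)N_U\le\alpha N_U.\tag{13}$$

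*Step 4: narrow rounds.* Let $\zeta=\xi/(4H)$ and $\theta=\xi+\zeta$. Then $\gamma\theta+\zeta\le\xi-2\zeta$. Define
$$X=\mathbb E\sum_{t\in\mathcal N}\big(w_t(s_t,a_t)-\xi+2\zeta\big).$$
This quantity is finite, and $X\ge2\zeta\,\mathbb E|\mathcal N|$. Since $L\ge2H$, we have $\gamma(1+1/L)\le1-\frac1{2H}$. So (9), (10) and (11) give
$$X\le\Big(1-\frac1{2H}\Big)F(\theta)+\frac{2kS}\zeta.$$
By (8),
$$(W_t(s_t)-\theta)_+\le(\rho_t(s_t)-\zeta)_++\big(w_t(s_t,a_t^+(s_t))-\xi\big)_+.$$
The last term vanishes at known states. Its expected sum is at most $X$ over narrow rounds, and at most $\alpha N_U$ over wide rounds by (13). Thus $F(\theta)\le S/\zeta+X+\alpha N_U$.

Substituting gives $X\le2H(\alpha N_U+3kS/\zeta)$. Since $\zeta=\sigma\alpha/(16H)$ and $kH^2/\alpha^2\le K$,
$$\mathbb E|\mathcal N|\le\frac{16H^2}\sigma N_U+\frac{768\,KSH}{\sigma^2}=\tilde O\Big(\frac{nKH^5}{\sigma^3}\Big).$$
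Add the bound on $\mathbb E|\mathcal U|$ from (13), and let $T\to\infty$. ∎

For Lemma 7 we need to move an inequality from one distribution to a nearby one. A slightly convex change of potential absorbs the variance that arises. For $B>0$, let $\psi_B(y)=y+\epsilon_0y^2/B$, applied to vectors coordinatewise.

**Lemma 10.** *Let $p,q$ be distributions with $\Delta(p,q)\le\beta$. Let $h\in[0,B]^n$, $y\in[0,B]$ and $x\in\mathbb R$. If $y-p\cdot h\le x$, then*
$$\psi_B(y)-q\cdot\psi_B(h)\le x+2\epsilon_0x_++5B\beta/\epsilon_0.$$

*Proof.* Let $\bar h$ and $v$ be the mean and variance of $h$ under $q$. We have
$$p_i-q_i=(\sqrt{p_i}-\sqrt{q_i})^2+2\sqrt{q_i}\,(\sqrt{p_i}-\sqrt{q_i}).$$
By the Cauchy–Schwarz inequality,
$$(p-q)\cdot h=\sum_i(p_i-q_i)(h_i-\bar h)\le B\beta+2\sqrt{\beta v}.$$
Let $\omega=1+\epsilon_0(y+\bar h)/B$, which lies in $[1,1+2\epsilon_0]\subset[1,2]$. Then
$$\psi_B(y)-q\cdot\psi_B(h)=\omega(y-\bar h)-\frac{\epsilon_0v}B\le\omega x+2B\beta+4\sqrt{\beta v}-\frac{\epsilon_0v}B.$$
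The last two terms sum to at most $4B\beta/\epsilon_0$. Also $\omega x\le x+2\epsilon_0x_+$ and $2\le1/\epsilon_0$. ∎

*Proof of Lemma 7.* Let $h$ be the vector returned by the call, and set $\Phi=\psi_{2\tau}(h)\in[0,3\tau]^n$. All estimates below are those used in the call. They are valid, because the call is used in an accurate round.

We first show that the planner accepts a large value of $g$. Take $h^*$ from Lemma 1(ii), and let
$$h^\circ=\psi_\tau(h^*)\in[0,2\tau]^n,\qquad g^\circ=g^*-\epsilon-3\epsilon_0.$$
At a known state $s$, every optimal action $a^*$ lies in $A(s)$, because
$$Z^+(s,a^*)\ge Z^*(s,a^*)\ge Z^*(s,a^+)\ge Z^-(s,a^+)\ge Z^+(s,a^+)-\xi.$$
Apply Lemma 10 to the inequality of Lemma 1(ii), with $p=P(s,a^*)$, $q=\hat P(s,a^*)$, $B=\tau$ and $x=\bar R(s)-g^*+\epsilon\le3/2$. This gives $g^\circ+h^\circ(s)\le(\mathcal Bh^\circ)(s)$ at every known state.

The operator $\mathcal B$ is monotone. So for any $g\le g^\circ$, the planner's updates preserve the inequality $h\ge h^\circ\ge0$, and $g$ is not abandoned. The accepted value is therefore at least $g^\circ-\epsilon_0$.

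Now let $a$ be the action returned for $s$, and write $\beta=\beta(s,a)$. The stopping condition gives
$$g^*-\epsilon-5\epsilon_0+h(s)\le R^+(s)+\hat P(s,a)\cdot h+5\tau\beta/\epsilon_0.$$
The state $s$ has been visited at least $N(s,a)$ times, so $R^+(s)-\bar R(s)\le\sqrt{2\beta}\le\epsilon_0+\beta/\epsilon_0$. Hence $h(s)-\hat P(s,a)\cdot h\le x$, where
$$x=\bar R(s)-g^*+\epsilon+6\epsilon_0+6\tau\beta/\epsilon_0,\qquad x_+\le2+6\tau\beta/\epsilon_0.$$
Apply Lemma 10 again, now with $p=\hat P(s,a)$, $q=P(s,a)$ and $B=2\tau$. Using $12\le1/\epsilon_0$, we get
$$\Phi(s)-P(s,a)\cdot\Phi\le\bar R(s)-g^*+\epsilon+10\epsilon_0+17\tau\beta/\epsilon_0.$$
Since $10\epsilon_0=\epsilon/4$, this is the claim. ∎

### A.4 Relaxing Assumption 2

Only the planner uses $\tau$. The fairness proof, Lemmas 5 and 6, and the function $\Gamma$ in (3) do not depend on it. If no bound on $T^*_\epsilon$ is available, call the planner also at each round $2^i$. In rounds $2^i\le t<2^{i+1}$, use
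$$\tau_i=\max\left\{1,\left\lfloor\frac{\epsilon2^i}{4\Gamma(2^{i+1})}\right\rfloor\right\}.$$
The extra calls affect only the constant $c_0$. The sequence $\tau_i$ is nondecreasing, because $\Gamma(2T)\le2\Gamma(T)$.

Let $t_0$ be the first power of two at which the floor is at least $T^*_\epsilon$. Then $t_0$ obeys the bound of Theorem 3 with $\tau=T^*_\epsilon$. The rounds before $t_0$ lose at most $t_0$ in total, and the proof of (3) applies to the later rounds. So for $T\ge t_0$ with $2^i\le T<2^{i+1}$,
$$Tg^*-\mathbb E\sum_{t=1}^T\bar R(s_t)\le t_0+\tfrac32\epsilon T+\tau_i\Gamma(T)\le t_0+\tfrac74\epsilon T.$$
By Lemma 1(i), this version of Fair-Cert achieves $\epsilon$-optimality in $4(t_0+H)/\epsilon$ steps.
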